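# Uniform stability of mixed-precision explicit stabilized Runge–Kutta methods: a barrier, a round-to-nearest counterexample and a contractive scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision Runge–Kutta–Chebyshev (RKC) methods use one or two high-precision evaluations per step and leave stabilization to a cheaper format. Their stability in the usual sense was left open when they were introduced. We settle this question for linear systems with a symmetric negative semidefinite matrix. Stability here means a Euclidean norm bound that is uniform in the number of steps and in the matrix, and high precision is taken to be exact.

Let $\eta$ bound the normwise error of the low-precision products, so that $\eta\approx s^2u$ for $s$ stages and unit roundoff $u$. For small $\eta$, the RKC schemes with one high-precision product are unstable. Their worst-case amplification is a power of the number of steps, with an exponent of order $\eta^2$ whose leading constant we determine. For fixed $s$ and small enough $\eta$, we construct dense matrices on which round-to-nearest arithmetic with unbounded exponent range attains an exponent of this order.

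In the normwise model, no consistent explicit one-step scheme with fixed coefficients and one high-precision product is stable beyond the step size limit of explicit Euler. Two products suffice: we give a second-order scheme with a quadratically growing stability interval that is contractive whenever $\eta$ is below an absolute constant. This condition is optimal up to the constant.

**Keywords:** explicit stabilized methods, mixed precision, rounding errors, Lax–Richtmyer stability, lower bounds.

**MSC:** 65L04, 65L06, 65L20, 65M12, 65G50.

## 1 Introduction

Current processors run half-precision arithmetic much faster than double precision, and time integrators can profit from this if the few operations that need high precision are identified. Explicit stabilized methods are natural candidates, since nearly all their stages serve only to lengthen the stability interval. Croci and Rosilho de Souza [4] showed that the first- and second-order RKC methods keep their order when only one or two evaluations per step are done in high precision. This suggests that accuracy decides how much high precision is needed, and that stability can be left to the cheap format.

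In this paper we test that principle on the problem

$$y'=Ay,\qquad y(0)=y^0, \tag{1.1}$$

where $A$ is symmetric negative semidefinite with spectral radius $\rho$. The effect of low precision is measured by a number $\eta$ of the size of $u\Delta t\rho$, see (2.1). The analysis in [4, Theorem 3.6] bounds the amplification of one step by $1+O(\eta)$ for small $\eta$, which allows exponential growth over many steps. The experiments in [4] show no growth, and a stability theory is listed there as an open problem.

We determine how far this bound can be improved, assuming as in [4] that high precision is exact and that the exponent range is unbounded.

1. For small $\eta$, the RKC schemes with one high-precision product have worst-case amplification growing like $n^\alpha$ after $n$ steps. Here $\alpha=(1+O(\eta))\sigma^2\eta^2/8$, and $\sigma$ is the coefficient of $z^2$ in the stability polynomial (Theorem 3.3).
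2. Cancellation of rounding errors does not remove this growth. For every $s\ge2$ and small enough $u\Delta t\rho$, round-to-nearest arithmetic attains the same exponent on certain dense matrices, up to a factor depending on $s$ (Theorem 4.1).
3. Every consistent explicit one-step scheme with fixed coefficients and one high-precision product is unstable, unless its stability polynomial is that of explicit Euler (Theorem 5.1).
4. The hybrid scheme of [4] uses two high-precision products. For small $\eta$, and on half of its stability interval, it is stable only up to a threshold $\eta\asymp1/s$, that is, $s\asymp u^{-1/3}$ (Theorem 3.4). A different two-product scheme is contractive up to $s\asymp u^{-1/2}$, which is optimal for fixed coefficients (Theorems 5.1 and 5.2).

Statements 1, 3 and 4 concern the normwise error model on which the analysis of [4] rests. Statement 2 concerns actual arithmetic. The exponents are small, so these results limit what can be proved without predicting blow-up in typical computations.

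Internal stability of RKC methods was analyzed by Verwer, Hundsdorfer and Sommeijer [14]. Shankar and Chan [11] recently ran higher-order stabilized methods with all evaluations in single precision. For the implicit mixed-precision methods of Grant [6], stability is studied in [2, 5]. The bounds in [5] accumulate from step to step and depend on the stiffness. Systematic round-to-nearest errors are exhibited in [3] for the heat equation and in [12] for Krylov methods. We know of no earlier result that decides uniform stability for the schemes of [4].

The closest ideas come from other areas. A mixed-precision RKC step resembles a gradient step with a relative error. For that iteration, Vernimmen and Glineur [13] bound the gradient in terms of the initial objective value, in the spirit of our energy inequality (3.2). Gupta, Balakrishnan and Ramdas [7] proved that gradient paths on quadratics with condition number $\kappa$ can be $\sqrt{\log\kappa}$ times longer than the distance they cover. That effect underlies our lower bounds, and it is related to the failure of weighted maximal regularity at the endpoint weight [1].

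The paper is organized as follows. Section 2 sets out the error model and the schemes. Section 3 determines their worst-case growth, and Section 4 gives the floating-point example. Section 5 contains the general barrier and the contractive scheme. We conclude in Section 6. Three technical lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Rounding error model and notion of stability

**Assumption 2.1.** High-precision operations, which include all linear combinations of vectors, are exact. The low-precision format is binary, with unit roundoff $u$ and unbounded exponent range.

We write $Z=\Delta tA$ and use Euclidean norms. In the *normwise model*, a low-precision product returns

$$\widehat{Zv}=Zv+e,\qquad \|e\|\le\eta\|v\|, \tag{2.1}$$

where $e$ is otherwise arbitrary in each product. If $A$ has at most $\bar m$ nonzero entries per row, then (2.1) holds with $\eta\approx\bar m^2u\Delta t\rho$ [4, Lemma 2.1].

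**Definition 2.1.** Given a scheme and $L,\eta>0$, let $\Gamma_n$ be the supremum of $\|y^n\|/\|y^0\|$ over all dimensions, all symmetric $Z$ with spectrum in $[-L,0]$, all $y^0\neq0$ and all errors allowed by (2.1). The scheme is *stable* if $\sup_n\Gamma_n<\infty$, and *contractive* if $\Gamma_1\le1$.

This is Lax–Richtmyer stability at a fixed Courant number. Requiring $n\Delta t\le1$ would change nothing, because we may multiply $A$ and divide $\Delta t$ by the same power of two. Requiring $\Delta t\rho=L$ would change nothing either, because we may append a decoupled unknown.

### 2.2 The mixed-precision Runge–Kutta–Chebyshev schemes

Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind. Fix a damping parameter $\varepsilon>0$, let $s\ge2$, and put $\omega_0=1+\varepsilon/s^2$. With all polynomials evaluated at $\omega_0$, the two sets of coefficients are

$$\text{RKC1: }\ \omega_1=\frac{T_s}{T_s'},\ \ b_j=\frac1{T_j};\qquad \text{RKC2: }\ \omega_1=\frac{T_s'}{T_s''},\ \ b_j=\frac{T_j''}{(T_j')^2}\ (j\ge2),\ \ b_0=b_1=b_2 .$$

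Set $\mu_1=b_1\omega_1$ and, for $j\ge2$,

$$\mu_j=\frac{2\omega_1b_j}{b_{j-1}},\quad \nu_j=\frac{2\omega_0b_j}{b_{j-1}},\quad \kappa_j=-\frac{b_j}{b_{j-2}},\quad \gamma_j=-\mu_j\bigl(1-b_{j-1}T_{j-1}(\omega_0)\bigr).$$

The stage polynomials are $R_k(z)=1+b_k\bigl(T_k(\omega_0+\omega_1z)-T_k(\omega_0)\bigr)$. We write $c_k=R_k'(0)$, so that $c_s=1$. For (1.1), a step $y\mapsto y^+=y+d_s$ of the schemes in [4] is given by $d_0=0$, $d_1=\mu_1Zy$ and

$$d_j=\nu_jd_{j-1}+\kappa_jd_{j-2}+(\mu_j+\gamma_j)Zy+\mu_j(Zd_{j-1}+e_{j-1}),\qquad j=2,\dots,s.$$

There are two variants.

- The *one-product scheme*, called 1-order-preserving in [4], uses either set of coefficients. Only $Zy$ is computed in high precision, and $\|e_j\|\le\eta\|d_j\|$.
- The *hybrid scheme* uses the RKC2 coefficients and also computes $Z^2y$ in high precision. It applies the low-precision product to the shorter of $d_j$ and $d_j-c_jZy$. Hence $\|e_j\|\le\eta\min\{\|d_j\|,\|d_j-c_jZy\|\}$.

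Let $W_{kj}(z)=2\omega_1(b_k/b_j)U_{k-j-1}(\omega_0+\omega_1z)$ for $1\le j<k\le s$. By [4, Lemma 3.1],

$$d_k=(R_k(Z)-I)y+\sum_{j<k}W_{kj}(Z)e_j,\qquad \widetilde R_k(z):=\frac{R_k(z)-1-c_kz}{z^2}=\sum_{j<k}c_jW_{kj}(z). \tag{2.2}$$

Put $m=1-R_s$, $M=m(Z)$, $w_j=W_{sj}(0)$ and $\sigma=\sum_jw_jc_j=R_s''(0)/2$. A step then reads

$$y^+=(I-M)y+r,\qquad r=\sum_{j<s}W_{sj}(Z)e_j .$$

The damped stability interval is $[-\ell,0]$, where $\ell=(1+\omega_0)/\omega_1$.

Unless stated otherwise, $c$, $C$, the small threshold $\eta_0$ and the constants in $\asymp$ are positive and depend only on $\varepsilon$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *For $z\in[-\ell,0]$ and all admissible indices $j,k\ge1$:*

1. *$\ell\asymp\omega_1^{-1}\asymp s^2$, $\ b_k\asymp1$, $\ c_k\asymp k^2/s^2$, $\ W_{kj}(0)\asymp(k-j)/s^2$ and $\sigma\asymp1$.*
2. *$|W_{kj}(z)|\le W_{kj}(0)$ and $|W_{kj}(z)-W_{kj}(0)|\le C|z|W_{kj}(0)$.*
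3. *$|R_k(z)|\le C$ and $|\widetilde R_k(z)|\le Cc_k$.*
4. *$m(z)\asymp\min\{|z|,1\}$ and $m(z)\le2-c$.*

## 3 Worst-case growth of the mixed-precision RKC schemes

### 3.1 A heuristic view of the instability

We shall see that $\|r\|$ is at most about $\delta\|My\|$, with $\delta=\sigma\eta$. Split a unit vector into a part of norm $a$ that decays on the current time scale and a much slower part of norm $\sqrt{1-a^2}$. While the first part decays, it generates errors of total size $\delta a$. If these line up with the slow part, the remaining norm is $\sqrt{1-a^2}+\delta a$, whose maximum is $\sqrt{1+\delta^2}$. There are of order $\log n$ time scales in $n$ steps, which suggests growth like $n^{c\delta^2}$. The proofs below do not rely on this argument.

### 3.2 Error propagation within one step

We use the energy $\mathcal Q(v)=4\langle M(2I-M)^{-1}v,v\rangle\asymp\langle Mv,v\rangle$.

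**Lemma 3.1.** *Let $L\le\ell$ and $\eta\le\eta_0$, and put $g=\|My\|$, $h=\|M^2y\|$. Both variants satisfy*

$$\|d_k+c_kMy\|\le C(h+\eta g),\qquad \|r\|\le\eta(\sigma g+Ch+C\eta g)\le C\eta g. \tag{3.1}$$

*Moreover, for arbitrary vectors $v$ and $r$,*

$$\mathcal Q\bigl((I-M)v+r\bigr)\le\mathcal Q(v)-4\|Mv\|^2+C\|r\|\bigl(\|Mv\|+\|r\|\bigr). \tag{3.2}$$

*Proof.* Treating $|z|\le1$ and $|z|\ge1$ separately, Lemma 2.1 gives $|R_k-1+c_km|\le Cm^2$. It also gives $\sum_j\|W_{kj}(Z)\|\le C$. Since $h\le2g$, (2.2) yields

$$\max_k\|d_k\|\le Cg+C\eta\max_k\|d_k\|,$$

so $\max_k\|d_k\|\le Cg$. Inserting this into (2.2) proves the first bound. The second follows from $\|r\|\le\eta\sum_jw_j\|d_j\|$. To obtain (3.2), expand the quadratic form and use $1-(1-m)^2=m(2-m)$ and $2-m\ge c$. ∎

In particular, $\mathcal Q(y^+)\le\mathcal Q(y)-\|My\|^2$. Thus $y^n\to0$ for each fixed negative definite matrix when $\eta\le\eta_0$. What fails is a bound on $\|y^n\|$ that is uniform in the matrix.

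### 3.3 The growth exponent

We first construct growing solutions of the abstract recursion.

**Lemma 3.2.** *Let $0<\delta\le1$ and $0<\tau\le1/2$. For every sufficiently large $n$ there are a diagonal matrix $M$ with spectrum in $[0,\tau]$ and nonzero vectors $y^0,\dots,y^n$ such that*

$$y^{k+1}=(I-M)y^k+r^k,\qquad \|r^k\|=\delta\|My^k\|,\qquad \|y^n\|\ge n^{\delta^2/8}\|y^0\|.$$

*Proof.* Put $a=\delta^2/4$. First let $M$ be multiplication by $x$ on $L^2([0,\tau],x^{a-1}dx)$. By Laplace's method, with Euler's gamma function,

$$I_i(k):=\int_0^\tau x^{a+i-1}(1-x)^{2k}\,dx\sim\Gamma(a+i)(2k)^{-a-i}\qquad(k\to\infty).$$

Define

$$\beta_k=\delta\sqrt{I_2(k)/I_0(k+1)},\qquad y^k=(1-x)^k\prod_{i<k}(1+\beta_i),\qquad r^k=\beta_k(1-x)y^k.$$

The recursion holds and $\|r^k\|=\delta\|My^k\|$. Since $\beta_k\sim\delta\sqrt{a(a+1)}/(2k)$,

$$\frac{\log\|y^n\|}{\log n}\longrightarrow\frac{\delta\sqrt{a(a+1)}-a}{2}>\frac{\delta^2}8 .$$

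For a given $n$, all functions involved are polynomials of degree at most $n$. Replacing the measure by its Gauss rule with $n+1$ nodes preserves their norms and makes $M$ a diagonal matrix. ∎

**Theorem 3.3.** *Let $s\ge2$, $0<L\le\ell$ and $0<\eta\le\eta_0$. The one-product scheme satisfies*

$$n^{(1-C\eta)\sigma^2\eta^2/8}\ \le\ \Gamma_n\ \le\ C\,n^{(1+C\eta)\sigma^2\eta^2/8}.$$

*The lower bound holds for all sufficiently large $n$. The upper bound holds for all $n\ge1$, and also for the hybrid scheme.*

*Proof. Upper bound.* Let $t=n+t_0$ with a large constant $t_0$, let $\theta=\eta+1/t$, and set

$$V_n=\|y^n\|^2+t\,\mathcal Q(y^n)+\frac t\theta\,\mathcal Q(My^n).$$

The first two terms form the usual time-weighted Lyapunov function of gradient methods. The third controls $h$.

Write $y=y^n$ and $y^+=y^{n+1}$. The identity

$$(1-m)^2\Bigl(1+\frac{4m}{2-m}\Bigr)-1=\frac{3m^3-4m^2}{2-m}$$

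and Lemma 3.1 give

$$\begin{aligned}
\|y^+\|^2+\mathcal Q(y^+)-\|y\|^2&\le2\|y\|\|r\|+Cg^2,\\
\mathcal Q(y^+)-\mathcal Q(y)&\le-4g^2+C\eta g^2,\\
\mathcal Q(My^+)-\mathcal Q(My)&\le-4h^2+C\eta g(h+\eta g),\\
\mathcal Q(My^+)\le C\|My^+\|\|M^2y^+\|&\le Cg(h+\eta g).
\end{aligned}$$

The weight $t/\theta=t^2/(1+\eta t)$ increases by at most $3t$ per step. Using $\eta\le\theta$ and $1+\eta t=t\theta$, we obtain

$$\begin{aligned}
V_{n+1}-V_n&\le2\|y\|\|r\|-4tg^2-4th^2/\theta+Ct(\theta g^2+gh)\\
&\le2\|y\|\|r\|-4t(1-C\theta)g^2-th^2/\theta .
\end{aligned}$$

We insert the sharper bound on $\|r\|$ from (3.1) and maximize over $g$ and $h$. This gives

$$V_{n+1}-V_n\le(1+C\theta)\frac{\sigma^2\eta^2}{4t}\|y\|^2\le\Bigl(\frac{(1+C\eta)\sigma^2\eta^2}{4t}+\frac C{t^2}\Bigr)V_n .$$

Since $V_0\le C\|y^0\|^2$, the upper bound follows.

*Lower bound.* Apply Lemma 3.2 with $\delta=(1-C'\eta)\sigma\eta$. Take $\tau$ so small that $M=m(Z)$ for a diagonal $Z$ with spectrum in $[-\min\{\eta,L\},0]$. To produce the prescribed error $r$ in a step, choose

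$$e_j=c_j\widetilde R_s(Z)^{-1}r .$$

By (2.2) this choice produces $r$, and $d_j=(R_j(Z)-I)y+\widetilde R_j(Z)\widetilde R_s(Z)^{-1}r$.

On the spectrum of $Z$, Lemma 2.1 gives $\widetilde R_s\ge(1-C\eta)\sigma$, $\ |\widetilde R_j|\le Cc_j$ and $|R_j-1|\ge(1-C\eta)c_jm$. Therefore

$$\|d_j\|\ge(1-C\eta)c_jg,\qquad \|e_j\|\le(1+C\eta)c_j\delta g/\sigma .$$

For $C'$ large enough, $\|e_j\|\le\eta\|d_j\|$, so the errors are admissible. ∎

### 3.4 The hybrid scheme

For smooth vectors, the switch in the hybrid scheme makes the errors smaller by one power of $Z$. However, rounding errors can keep a stiff mode alive and so cancel this gain. We take $L=\ell/2$, essentially the choice made in the RKC2 stability experiments of [4].

**Theorem 3.4.** *There are constants $c_*,C_*>0$ such that the following holds for the hybrid scheme with $L=\ell/2$ and $\eta\le\eta_0$.*

1. *If $s\eta\le c_*$, the scheme is stable.*
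2. *If $s\eta\ge C_*$, then $\Gamma_n\ge n^{c\eta^2}$ for all sufficiently large $n$.*

*Proof.* 1. Put $H=\|MZy\|$. By Lemma 2.1, $|R_k-1-c_kz|\le C|z|m$. Applying the argument of Lemma 3.1 to $d_k-c_kZy$ gives $\|e_j\|\le C\eta H$ and $\|r\|\le C\eta H$.

Here $x=\omega_0+\omega_1z$ lies in $[0,\omega_0]$. On $[0,1]$ we have $(1-x)|U_k(x)|\le1$, and on $[0,\omega_0]$ we have $(\omega_0-1)|U_k(x)|\le C$ for $k<s$. Hence $|zW_{sj}(z)|\le C$ and $\|Zr\|\le Cs\eta H$. For small $c_*$, (3.2) shows that $F=\mathcal Q(Zy)$ satisfies $F^+\le F-3H^2$.

We finish with an argument of Łojasiewicz type. Since $z^2m\le Cs(|z|m)^{3/2}$, Hölder's inequality gives $F\le CsH^{3/2}\|y\|^{1/2}$. When $H>0$, concavity yields

$$F^{1/3}-(F^+)^{1/3}\ge H^2F^{-2/3}\ge cs^{-2/3}\|y\|^{-1/3}H .$$

Let $\|y^0\|=1$ and $Y=\max_{k\le n}\|y^k\|$. Initially $F\le Cs^4$. Summing $\|y^+\|\le\|y\|+C\eta H$ gives $Y\le1+C\eta s^2Y^{1/3}$, which bounds $Y$ independently of $n$.

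2. We may assume that $s$ is large. Take $M_0$ and $y_0^k$ from Lemma 3.2 with $\delta=c\eta$ and small $\tau$, and write $M_0=m(Z_0)$ with $\|Z_0\|$ small. Define $z_*\in[-L,0]$ by $\omega_0+\omega_1z_*=1/2$, so that $|z_*|\asymp s^2$. Let $Z=Z_0\oplus z_*$ and $y=(y_0,\zeta)$, and put $g=\|M_0y_0\|$.

We start from $\zeta=g/s^2$ and maintain $|\zeta|\ge g/s^2$. Errors are committed only at the stages $j\in J=\{j:s/2\le j<s\}$.

For $j\in J$, the first block of $(R_j(Z)-I)y$ has norm at least $cg$. So does the last entry of $(R_j(Z)-I-c_jZ)y$. Errors of norm at most $\eta g$ change $d_j$ by at most $C\eta g$. Hence, for some constant $c'>0$, any errors with $\|e_j\|\le2c'\eta g$, $j\in J$, are admissible.

As first block of $e_j$ we take $\bigl(\sum_{i\in J}W_{si}(Z_0)\bigr)^{-1}r^k$. This reproduces $y_0^{k+1}$. Its norm is at most $c'\eta g$ if $\delta/\eta$ is small, because $\sum_{i\in J}w_i\asymp1$.

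As last entry we take $\pm c'\eta g$. The sequence $U_k(1/2)$ repeats the values $1,1,0,-1,-1,0$, so $\sum_{j\in J}|W_{sj}(z_*)|\ge c/s$. Suitable signs therefore give $|\zeta^+|\ge c\eta g/s$. For large $C_*$ this is at least $2g/s^2\ge g^+/s^2$, so the construction continues. Since $\|y^0\|\le2\|y_0^0\|$, the claim follows. ∎

## 4 Instability in round-to-nearest arithmetic

So far we have chosen the errors freely. We now compute $\widehat{Zv}$ as $\Delta t$ times an actual low-precision product. The entries of $A$ and $v$ are rounded, each scalar product is rounded, and each row is summed in any order with every addition rounded. Rounding is to nearest with ties to even, and is denoted by $\operatorname{fl}$. In this section and in Appendix B, constants may also depend on $s$.

**Theorem 4.1.** *Fix $s\ge2$ and the RKC1 or RKC2 coefficients. There is $\alpha_s>0$ with the following property. Let Assumption 2.1 hold, with $u\le1/16$, $0<L\le\ell$ and $uL\le\alpha_s$. Then for arbitrarily large $n$ there are a symmetric negative semidefinite matrix $A$ and a step size with $\Delta t\rho=L$ such that the one-product scheme, started from the vector of all ones, gives*

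$$\|y^n\|\ge n^{\alpha_s(uL)^2}\|y^0\| .$$

*The matrix $\operatorname{fl}(A)$ is negative definite, and every low-precision product satisfies (2.1) with $\eta=CuL$.*

By the last statement and Theorem 3.3, the exponent has the largest possible order for this size of error. The growth is also not caused by rounding an eigenvalue across zero.

The construction has three ingredients: a $2\times2$ block whose rounding error is a known step function, a mean-zero vector on which these errors have a nonzero accumulated mean, and a sequence of time scales as in Section 3.1.

### 4.1 Construction of the matrix

**The scalar nonlinearity.** Let $\varphi(0)=0$ and

$$\varphi(x)=\operatorname{sgn}(x)\,2^k\qquad\text{if }(1+u)2^k<|x|\le(1+u)2^{k+1},\quad k\in\mathbb Z .$$

Define

$$G(x)=\sum_{j<s}w_j\varphi(c_jx),\qquad \mathcal G(x)=\int_0^xG(t)\,\frac{dt}t .$$

Both functions are odd and nondecreasing, and both commute with multiplication by $2$. The function $\mathcal G$ is Lipschitz. They depend on $u$ only through a rescaling of the argument by $1+u$, so the constants below are uniform in $u$.

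Take an open interval of positive numbers on which $G$ has a constant value $G_0>0$. There $\mathcal G(x)=\text{const}+G_0\log x$. For small $\chi>0$, let $\xi$ take the four values

$$(1,\ 1,\ -1-\chi,\ -1+\chi)\big/\sqrt{1+\chi^2/2}$$

with equal probability. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Fix $\chi$ and $x_*>0$ so that all values of $x_*|\xi|$ lie in the interval. For $x$ near $x_*$,

$$\bar{\mathcal G}(x):=\mathbb E\,\mathcal G(x\xi)=-\tfrac14G_0\log(1-\chi^2)=:\varkappa x_*>0 .$$

Thus $\bar{\mathcal G}$ is Lipschitz and constant near $x_*$. Consequently, if $a^*>0$ and $\lambda a^*\in x_*2^{\mathbb Z}$, then for all real $a$,

$$\bigl|\lambda^{-1}\bar{\mathcal G}(\lambda a)-\varkappa a^*\bigr|\le C\min\bigl\{|a-a^*|,\ (a-a^*)^2/a^*\bigr\}. \tag{4.1}$$

**The eigenvectors.** Let $K\ge1$ and $N=2\cdot4^K$. We view vectors in $\mathbb R^N$ as functions on $\{1,2,3,4\}^K\times\{1,2\}$ with the uniform probability, and normalize the inner product accordingly. Let $\Pi$ average over the last index. The first $K$ indices carry independent copies $\xi_1,\dots,\xi_K$ of $\xi$.

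For an angle $\vartheta$, put $p_0=1$ and, with $\operatorname{sgn}0=1$,

$$f_i=\xi_i\operatorname{sgn}(p_{i-1}),\qquad \psi_i=\sin\vartheta\,p_{i-1}+\cos\vartheta\,f_i,\qquad p_i=\cos\vartheta\,p_{i-1}-\sin\vartheta\,f_i .$$

The $f_i$ are uniformly bounded martingale differences. The family $p_0,f_1,\dots,f_K$ is orthonormal, and hence so is $\psi_1,\dots,\psi_K,p_K$.

Each $p_i$ is a combination of $p_0,f_1,\dots,f_i$ with a deterministic unit coefficient vector. Azuma's inequality therefore gives $\mathbb Ep_i^4\le C$. By Hölder's inequality, $q_i:=\mathbb E|p_{i-1}|\ge q_*>0$, where $q_*$ is independent of $i$ and $\vartheta$. We now fix

$$\Delta t=\frac L{2-u},\qquad \delta=2u\Delta t\asymp uL,\qquad \vartheta=\varkappa q_*\delta .$$

**The eigenvalues.** Define nominal amplitudes by $P_0=1$ and

$$a_i^*=P_{i-1}\sin\vartheta,\qquad P_i=P_{i-1}\cos\vartheta+\delta\varkappa q_ia_i^* .$$

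For small $\delta$,

$$P_i\ge(\cos\vartheta+\vartheta\sin\vartheta)P_{i-1}\ge(1+\vartheta^2/4)P_{i-1}. \tag{4.2}$$

Let $\Lambda$ be a large constant and $\lambda_0=\delta^2N^{-3}$. For $1\le i\le K$, choose

$$\lambda_i\in[\lambda_0\Lambda^{-2i},\,2\lambda_0\Lambda^{-2i})\qquad\text{with}\qquad\lambda_ia_i^*\in x_*2^{\mathbb Z}.$$

Choose also $\lambda_i'\in(0,2\lambda_i]$ with $m(-\lambda_i')=\lambda_i$. Finally, set

$$S=\sum_{i=1}^K\lambda_i'\langle\,\cdot\,,\psi_i\rangle\psi_i,\qquad A=-(2-u)(I-\Pi)-S/\Delta t .$$

Then $\|S\|\le\lambda_0$, $\ Z=-L(I-\Pi)-S$, $\ \Delta t\rho=L$ and $M\psi_i=\lambda_i\psi_i$.

### 4.2 Rounding error analysis

**Lemma 4.2.** *For small $\delta$, the matrix $\operatorname{fl}(A)$ is negative definite. For every $v$, the error $e=\widehat{Zv}-Zv$ satisfies*

$$\|e\|\le C\delta\|v\|,\qquad \|\Pi e+\delta\,\Pi\varphi(v)\|\le C\delta\bigl(\|v-\Pi v\|+\delta\|v\|\bigr),$$

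*where $\varphi$ acts entrywise.*

*Proof.* The four entries of a diagonal $2\times2$ block of $S$ are equal. They are positive because $\psi_1$ has no zero entry. All entries of $S/\Delta t$ have modulus at most $2u\delta N^{-3}$. Since $1-u/2$ is the midpoint of the floating-point numbers $1-u$ and $1$, each diagonal block of $A$ rounds to

$$\begin{pmatrix}-1&1-u\\1-u&-1\end{pmatrix}.$$

This block has largest eigenvalue $-u$, and the remaining entries form a matrix of norm less than $u$. So $\operatorname{fl}(A)$ is negative definite.

If $\hat x=\operatorname{fl}(x)$ and $2^k<\hat x\le2^{k+1}$, the gap below $\hat x$ is $2u2^k$, and $u2^k<u\hat x\le2u2^k$. Hence, for every real $x$,

$$\operatorname{fl}\bigl((1-u)\hat x\bigr)=\hat x-2u\varphi(x).$$

This is a known way of extracting the leading power of two, see [10].

Let $x_1,x_2$ be the entries of $v$ in one block. In the two rows of this block, the two large products have exact sums

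$$-\hat x_1+\hat x_2-2u\varphi(x_2),\qquad \hat x_1-2u\varphi(x_1)-\hat x_2 . \tag{4.3}$$

Every other product has modulus at most $t=Cu\delta N^{-5/2}\|v\|$.

The error of a rounded addition is at most the modulus of either operand. By induction, a computed sum of $k$ small products has modulus at most $k^2t$. The small products therefore change the partial sums containing the large ones by at most $T=2N^2t\le Cu\delta\|v\|$ in total.

One addition joins the two large partial sums. If $|x_1-x_2|+T\le|x_1|/8$, its operands have opposite signs and moduli in $[0.68|x_1|,1.2|x_1|]$. It is then exact by Sterbenz's lemma, which says that the difference of two floating-point numbers within a factor of two is representable [8, Theorem 2.5]. Otherwise its error is at most $Cu(|x_1-x_2|+T)$.

The computed rows thus equal (4.3) up to $C(u|x_1-x_2|+T)$. Comparing with $Av$ gives the first estimate. The average of the two numbers in (4.3) is $-u(\varphi(x_1)+\varphi(x_2))$, and $\|\Pi Zv\|\le\delta^2\|v\|$. This gives the second. ∎

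The next lemma, proved in Appendix B, says that the computed solution follows the nominal amplitudes.

**Lemma 4.3.** *Let $\Lambda$ be large enough and then $\delta$ small enough, independently of $K$. After $n=\sum_{i=1}^K\lceil\Lambda/\lambda_i\rceil$ steps from $y^0=p_0$, we have $\langle y^n,p_K\rangle\ge P_K/2$.*

*Proof of Theorem 4.1.* Lemma 4.3 and (4.2) give $\|y^n\|\ge\frac12(1+c\delta^2)^K\|y^0\|$. Also $K\le n\le C\delta^{-2}N^3\Lambda^{2K+1}$, so $\log n\le CK$ for large $K$. The growth bound follows, and Lemma 4.2 gives the other claims. ∎

## 5 The number of high-precision products needed for stability

### 5.1 A barrier for general explicit schemes

A *linear scheme* forms finitely many products with $Z$ in each step, $q$ of them in high precision. Each argument, and the result $y^+$, is a fixed real linear combination of $y$ and the earlier products of that step. The coefficients may depend on $L$ and $\eta$. The scheme is *consistent* if, without errors, $y^+=R(Z)y$ with $R(z)=1+z+O(z^2)$.

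This class contains all explicit Runge–Kutta methods with any assignment of precisions to the stages. It also contains their delta forms, such as the one-product scheme.

**Theorem 5.1.** *Consider a consistent linear scheme in the normwise model, with $L,\eta>0$.*

1. *If $q\le1$ and $R(z)\not\equiv1+z$, then $\Gamma_n\ge n^\alpha$ for some $\alpha>0$ and all sufficiently large $n$. In particular, no scheme with $q\le1$ is stable for $L>2$.*
2. *If $\min\{\eta,L\}>2q^2$, then $\Gamma_n$ grows exponentially.*

*Proof.* Let $F(z,x)$ be the scalar amplification factor when the high-precision products multiply by $z$ and the $j$th low-precision product multiplies by $x_j$. It has degree at most $q$ in $z$ and is affine in each $x_j$.

The function $F(0,\cdot)$ is determined by its values at the points with all $x_j=\pm\eta$, and their mean is $F(0,0)=1$. If it is not constant, one of these values exceeds $1$, and $Z=0$ gives exponential growth. We may therefore assume $F(0,\cdot)\equiv1$. Consistency then gives $\partial_zF(0,0)=1$, so $q\ge1$.

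To prove 2, put $L'=\min\{\eta,L\}$. For $z\in[-L',0]$ the choice $x=0$ is admissible. If $|F(z,0)|\le1$ on this interval, Markov's inequality gives $1\le2q^2/L'$, contrary to the hypothesis. So $|F(z,0)|>1$ somewhere in the interval.

To prove 1, write $F=1+zQ(x)$, where $Q(0)=1$ and $Q$ is not constant. Choose an index $j$ and a point $\bar x$ with

$$\|\bar x\|_\infty\le\eta/2,\qquad Q(\bar x)>0,\qquad \partial_jQ(\bar x)\ne0 .$$

Let the $i$th low-precision product apply $Z+\bar x_iI$, and add to the $j$th an arbitrary matrix $E$ with $\|E\|\le\eta/2$. The step matrix is

$$I-m(Z)+W(Z)\,E\,V(Z)$$

for polynomials $m,W,V$. The scalar case shows that

$$m(z)=-zQ(\bar x+z\mathbf 1),\qquad W(z)V(z)=z\,\partial_jQ(\bar x+z\mathbf 1).$$

One of $W,V$ therefore has a simple zero at $0$, and the other does not vanish there. Transposing a product of step matrices preserves its norm and exchanges the roles of $W$ and $V$. We may thus assume $W(0)\ne0$.

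On a short interval $[-\tau',0]\subset[-L,0]$ we then have $m\ge0$, $|W|\ge c'$ and $|V|\ge c'm$ for some $c'>0$. If the spectrum of $Z$ lies there, every vector $r$ with $\|r\|\le\frac12c'^2\eta\|m(Z)y\|$ equals $W(Z)EV(Z)y$ for an admissible $E$ of rank at most one. Since $m'(0)<0$, Lemma 3.2 applies and gives the growth.

Finally, if $R(z)=1+z$ and $L>2$, the scheme is unstable even without errors. ∎

### 5.2 A contractive scheme with two high-precision products

We use one high-precision product at the start of the step and one at the end. In between, we approximately solve the linear system of a $\theta$-method in low precision. Ending with a high-precision evaluation follows Grant [6]. The solver needs a small residual error, and we obtain it by iterative refinement, in the spirit of [9]. Geometrically decreasing degrees keep its cost at $O(\sqrt{1+L})$.

Let $\Lambda=4^J$ be the smallest power of $4$ with $\Lambda\ge1+L$, so that $J\ge1$. Define

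$$\pi_k(\lambda)=\frac{U_{k-1}(1-\lambda/\Lambda)}k .$$

The trigonometric form of $U_{k-1}$ gives

$$|\pi_k(\lambda)|\le\min\Bigl\{1,\ \frac1k\sqrt{\Lambda/\lambda}\Bigr\},\qquad0<\lambda\le\Lambda. \tag{5.1}$$

Let $(k_1,\dots,k_{2J+2})=(2^{J+1},2^{J+1},2^J,2^J,\dots,2,2)$ and $P=\prod_i\pi_{k_i}$. Then $0\le P(\lambda)\le1/(4\lambda^2)$. Moreover, $2^{J+1}\arccos(1-1/\Lambda)\le8\arcsin(8^{-1/2})<3$, so

$$P(1)\ge\prod_{i\ge0}\Bigl(\frac{\sin(3/2^i)}{3/2^i}\Bigr)^2>0 .$$

Put

$$\theta=\frac1{2(1-P(1))}\in\Bigl(\frac12,\frac23\Bigr],\qquad B=I-\theta Z,\qquad \widehat{Bv}=v-\theta\widehat{Zv}.$$

The Chebyshev iteration $\mathcal C_k(v)=\zeta_k/k$ is defined by

$$\zeta_0=\zeta_1=0,\qquad \zeta_{j+1}=2\zeta_j-\zeta_{j-1}+\frac2\Lambda\bigl(jv-\widehat{B\zeta_j}\bigr). \tag{5.2}$$

One step of the new scheme is

$$\begin{cases}
v^0=Zy&\text{(high precision)},\\
x^i=\mathcal C_{k_i}(v^{i-1}),\quad v^i=v^{i-1}-\widehat{Bx^i},\quad i=1,\dots,2J+2&\text{(low-precision products)},\\
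y^+=y+Z\bigl(y+\theta\sum_ix^i\bigr)&\text{(high precision)}.
\end{cases} \tag{5.3}$$

**Theorem 5.2.** *Scheme (5.3) uses two high-precision products and at most $16\sqrt{1+L}$ low-precision products. There is an absolute constant $\eta_1>0$ such that it is contractive for all $L>0$ and $\eta\le\eta_1$. For (1.1), with $L=\Delta t\rho$ and $\eta=O(\Delta t)$, it has order two.*

The proof uses the following lemma, proved in Appendix C. Its constants are absolute.

**Lemma 5.3.** *For small $\eta$, we have $B\sum_ix^i=(I-P(B))v^0-\epsilon$ with $\|\epsilon\|\le C\eta\|B^{-1}v^0\|$.*

*Proof of Theorem 5.2.* The number of low-precision products is at most $\sum_ik_i<8\sqrt\Lambda\le16\sqrt{1+L}$.

Put $H=I-B^{-1}=-\theta ZB^{-1}$, so that $0\preceq H\preceq I$. Lemma 5.3 gives

$$y^+=R(Z)y+H\epsilon,\qquad\|\epsilon\|\le C\eta\|Hy\|,$$

where, with $\lambda=1-\theta z$,

$$R(z)=1+z+\theta z^2\,\frac{1-P(\lambda)}\lambda .$$

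On $[-L,0]$ we have $0\le\theta z^2P(\lambda)\le1/2$ and $(2\theta-1)|z|=2P(1)(\lambda-1)$. Hence

$$1-R=\frac{|z|+\theta z^2P}\lambda\ge1-\frac1\lambda,\qquad 1+R=\frac{2+(2\theta-1)|z|-\theta z^2P}\lambda\ge2P(1).$$

It follows that

$$\|y^+\|^2\le\|y\|^2-2P(1)\langle Hy,y\rangle+2\|Hy\|\|\epsilon\|+\|\epsilon\|^2\le\|y\|^2-\bigl(2P(1)-C\eta\bigr)\|Hy\|^2 .$$

This proves contractivity.

As $\Delta t\to0$, eventually $\Lambda=4$. The choice of $\theta$ gives $R(z)=1+z+z^2/2+O(z^3)$, and $\|H\epsilon\|\le C\eta L^2\|y\|=O(\Delta t^3)$. Since $\|R(Z)\|\le1$, the global error is $O(\Delta t^2)$. ∎

*Remark 5.1.* Among stable linear schemes with $L>2$ and $\eta\le L$, scheme (5.3) is optimal in three respects. By Theorem 5.1, two high-precision products are necessary, and with two products $\eta\le8$ is necessary. By Markov's inequality, at least $\sqrt{L/2}$ products are needed in total, even in exact arithmetic. We have not optimized the constants $16$ and $\eta_1$.

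## 6 Conclusions

For symmetric linear problems and small $\eta$, the exponential bound of [4] can be lowered to a power law. For the one-product RKC schemes it cannot be lowered to a constant, either in the normwise model or in round-to-nearest arithmetic. In the model, the obstruction applies to all linear schemes with one high-precision product that go beyond explicit Euler, and a second product removes it. First-order accuracy therefore needs one high-precision product, while uniform stability needs two.

Our floating-point example uses dense matrices, very long integrations and Assumption 2.1, and we report no numerical experiments. It remains open whether round-to-nearest produces such growth for a standard sparse discretization. The barrier does not cover multistep schemes or nonlinear safeguards, and we have not extended the contractive scheme to nonlinear problems.

## Appendix A. Technical results for the RKC polynomials

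*Proof of Lemma 2.1.* Recall that $T_k^{(i)}(1)=\prod_{l<i}(k^2-l^2)/(2l+1)$ and that $|T_k^{(i)}(x)|\le T_k^{(i)}(\omega_0)$ on $[-1,\omega_0]$. Taylor expansion at $1$ gives $T_k^{(i)}(\omega_0)\le e^\varepsilon k^{2i}$ for $k\le s$. Hence $T_k^{(i)}\asymp k^{2i}$ on $[1,\omega_0]$ for $i\le\min\{k,2\}$.

Statements 1–3 now follow from the definitions, Taylor's theorem and the identities

$$U_{k-1}=T_k'/k,\qquad c_k=b_k\omega_1T_k'(\omega_0),\qquad R_k''(z)=b_k\omega_1^2T_k''(\omega_0+\omega_1z).$$

For statement 4, write $m=b_s(T_s(\omega_0)-T_s(x))$ with $x=\omega_0+\omega_1z$. If $x\ge1$, then $|z|\le C$ and $m\asymp|z|$. If $x\le1$, then $|z|\ge c$ and $b_s\varepsilon\le m\le C$.

In both cases $m\le b_s(T_s(\omega_0)+1)$. For RKC1 this is at most $1+1/(1+\varepsilon)$. For RKC2 it equals $pp''/(p')^2$ at $\omega_0$, where $p=T_s+1$. All zeros of $p$ lie in $[-1,1]$, so $(p'/p)'<0$ at $\omega_0$ and the quotient is less than $1$. ∎

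## Appendix B. Technical results for the floating-point example

*Proof of Lemma 4.3.* Put $\theta=\Lambda^{-1/2}$ and assume $\delta\le\Lambda^{-3}$. Constants are independent of $\Lambda$, $\delta$, $u$ and $K$. By Lemma 4.2, Lemma 3.1 applies with $\eta=C\delta$.

Let $\psi_{K+1}=p_K$, and define the fast and slow spaces

$$\mathcal F_i=\ker\Pi\oplus\operatorname{span}\{\psi_1,\dots,\psi_i\},\qquad \mathcal S_i=\operatorname{span}\{\psi_{i+1},\dots,\psi_{K+1}\}=\operatorname{span}\{p_i,f_{i+1},\dots,f_K\}.$$

Both are invariant under $M$. The matrix $M$ vanishes on $\psi_{K+1}$ and on $(\mathcal F_i\oplus\mathcal S_i)^\perp$.

We divide the integration into $K$ phases, the $i$th of which has $n_i=\lceil\Lambda/\lambda_i\rceil$ steps. Let $y$ be the state at the start of phase $i$, and let $y_F$ be its projection onto $\mathcal F_{i-1}$. Write its projection onto $\mathcal S_{i-1}$ as $P_{i-1}p_{i-1}+z$, with $z=\sum_{j\ge i}z_j\psi_j$. Define

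$$E=\frac{\Lambda^3}{\lambda_i}\mathcal Q(y_F),\qquad X=E+\sum_{j\ge i}4^{i-j}z_j^2,\qquad V_i=E+\sum_{j\ge i}(2-4^{i-j})z_j^2,\qquad D^2=(a_i^*)^2+X .$$

For the final state, define $V_{K+1}$ in the same way with $E=0$. We prove by induction that

$$V_i\le\theta P_{i-1}^2 . \tag{B.1}$$

We have $V_1=0$. For $i=K+1$ and $\theta\le1/4$, (B.1) implies the lemma.

**Step 1: one mode dominates the phase.** Let $a=\langle y,\psi_i\rangle=a_i^*+z_i$, and let $y_S$ be the projection of $y$ onto $\mathcal S_i$. For $i\le j\le K$ we have $\langle p_{i-1},\psi_j\rangle=\sin\vartheta\cos^{j-i}\vartheta$. Hence

$$|z_j|\le2^{j-i}D,\qquad|\langle y,\psi_j\rangle|\le2^{j-i+1}D,\qquad\lambda_j\le2\Lambda^{-2(j-i)}\lambda_i. \tag{B.2}$$

In particular, $\|My_S\|\le C\lambda_i\Lambda^{-2}D$ and $\mathcal Q(y)\le C\lambda_iD^2$.

Number the states and errors of this phase as $y^k$ and $r^k$, with $y^0=y$. Sums over $k$ run over $0\le k<n_i$. Lemma 3.1 gives $\sum_k\|My^k\|^2\le\mathcal Q(y)$, so

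$$\sum_k\|r^k\|^2\le C\delta^2\lambda_iD^2,\qquad\sum_k\|r^k\|\le C\delta\Lambda^{1/2}D. \tag{B.3}$$

Apply (3.2) to $\tilde y^k=y^k-(I-M)^ky$ and to $(I-M)^ky_F$. This yields

$$\mathcal Q(\tilde y^{n_i})+\sum_k\|M\tilde y^k\|^2\le C\delta^2\lambda_iD^2,\qquad\sum_k\|M(I-M)^ky_F\|^2\le\lambda_i\Lambda^{-3}D^2 .$$

Put $x_k=\lambda_ia(1-\lambda_i)^k$ and $\beta_k=\|My^k-x_kf_i\|+\delta|x_k|$. We have

$$My^k=x_k\psi_i+M\tilde y^k+M(I-M)^k(y_F+y_S).$$

Also $\|\psi_i-f_i\|\le C\delta$ and $\sum_k|x_k|\le2D$. The Cauchy–Schwarz inequality therefore gives

$$\sum_k\beta_k\le C\bigl(\delta\Lambda^{1/2}+\Lambda^{-1}\bigr)D\le C\theta^2D. \tag{B.4}$$

On $\mathcal F_i$ we have $\|I-M\|\le1-\lambda_i$. So the next value of $E$ satisfies

$$E^+\le C\Lambda^5(e^{-2\Lambda}+\delta^2)D^2\le C\theta^2D^2. \tag{B.5}$$

**Step 2: the accumulated rounding error.** Since $\|Mf_i\|\le\delta$, we have $\|M^2y^k\|+\delta\|My^k\|\le C\beta_k$. By (3.1), the stages of step $k$ satisfy $\|d_j+c_jx_kf_i\|\le C\beta_k$. Moreover, $\Pi f_i=f_i$ and $\|(W_{sj}(Z)-w_jI)\Pi\|\le C\delta$. Lemma 4.2 now gives

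$$\Bigl\|\Pi r^k+\delta\sum_jw_j\Pi\varphi(d_j)\Bigr\|\le C\delta\beta_k .$$

Call $k$ *regular* if $\varphi$ is constant between $(1-\theta)x$ and $(1+\theta)x$ for each of the finitely many values $x=c_jx_k\xi$. For such $x$ and all $x'$, we have $|\varphi(x')-\varphi(x)|\le C|x'-x|/\theta$, because $|\varphi(t)|\le|t|$. Hence

$$\|\Pi r^k-\delta G(x_kf_i)\|\le\begin{cases}C\delta\beta_k/\theta&\text{if $k$ is regular},\\C\delta(\beta_k+|x_k|)&\text{otherwise}.\end{cases}$$

While $|x_k|$ halves, at most $C(1+\theta/\lambda_i)$ indices are irregular. Since $\lambda_i\le\theta$, the sum of $|x_k|$ over the irregular indices is at most $C\theta D$.

As $G$ is monotone, comparison with an integral gives, for every real $x$,

$$\Bigl|\sum_kG\bigl(x(1-\lambda_i)^k\bigr)-\lambda_i^{-1}\mathcal G(x)\Bigr|\le C|x|\bigl(1+e^{-\Lambda}/\lambda_i\bigr).$$

Combining these estimates with (B.4), we find

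$$\Bigl\|\sum_k\Pi r^k-\delta\lambda_i^{-1}\mathcal G(\lambda_iaf_i)\Bigr\|\le C\delta\theta D. \tag{B.6}$$

The vector $\mathcal G(xf_i)=\operatorname{sgn}(p_{i-1})\,\mathcal G(x\xi_i)$ is orthogonal to $f_j$ for $j>i$. By independence,

$$\langle\mathcal G(xf_i),p_i\rangle=q_i\bar{\mathcal G}(x)+O(\delta|x|).$$

On $\mathcal S_i$ we have $\|(I-M)^k-I\|\le C/\Lambda$ for $k\le n_i$. Together with (B.3), (B.6) and (4.1), this shows that the projection of $\tilde y^{n_i}=\sum_k(I-M)^{n_i-1-k}r^k$ onto $\mathcal S_i$ is

$$\delta\varkappa q_ia_i^*\,p_i+\varrho,\qquad\|\varrho\|\le C\delta\bigl(\theta D+\min\{|z_i|,\ z_i^2/a_i^*\}\bigr). \tag{B.7}$$

**Step 3: the induction.** By (B.7) and the definition of $P_i$, the deviation at the start of the next phase is

$$z^+=\sum_{j>i}z_j\psi_j+b+\varrho,\qquad b=\bigl((I-M)^{n_i}-I\bigr)y_S .$$

By (B.2), $|\langle b,\psi_j\rangle|\le C2^{j-i}\Lambda^{1-2(j-i)}D$. Therefore

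$$\|b\|^2+\sum_{j>i}|z_j|\,|\langle b,\psi_j\rangle|\le C\theta^2D^2 .$$

Also $\|\varrho\|^2\le C\theta^2D^2$. Removing $E$ and $z_i$ from $V_i$, and shifting the weights from $i$ to $i+1$, lowers $V_i$ by at least $X$. With (B.5), we obtain

$$V_{i+1}\le V_i-X+C\theta^2D^2+4\|z\|\|\varrho\| .$$

The induction hypothesis gives $\|z\|\le\theta^{1/2}P_{i-1}\le C\theta^{1/2}a_i^*/\delta$. By (B.7),

$$\|z\|\|\varrho\|\le C\theta^{3/2}D^2+C\theta^{1/2}z_i^2 .$$

For small $\theta$, it follows from (4.2) that

$$V_{i+1}\le V_i-(1-C\theta^{1/2})X+C\theta^{3/2}(a_i^*)^2\le\theta P_{i-1}^2\bigl(1+C\theta^{1/2}\vartheta^2\bigr)\le\theta P_i^2 .$$

This proves (B.1). ∎

## Appendix C. Technical results for the contractive scheme

*Proof of Lemma 5.3.* Put $\lambda_i=\Lambda/k_i^2$ and $a_i=\|(B+\lambda_iI)^{-1}v^{i-1}\|$. Then $\lambda_1=\lambda_2=1/4$, $\ \lambda_{i+1}\le4\lambda_i$, $\ \lambda_{2J+2}=\Lambda/4$ and $\sum_i\lambda_i^{-1}\le11$.

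First consider one call of (5.2), with $k=k_i$ and $v=v^{i-1}$. If $\widehat{B\zeta_l}=B\zeta_l+e_l$, the Chebyshev recurrence gives

$$\zeta_j=j\bigl(I-\pi_j(B)\bigr)B^{-1}v-\frac2\Lambda\sum_{l<j}U_{j-l-1}(I-B/\Lambda)e_l,\qquad\|e_l\|\le\eta\|\zeta_l\| .$$

Since $|1-\pi_j(\lambda)|\le\min\{2,j^2\lambda/\Lambda\}$, the first term has norm at most $3ka_i$ for $j\le k$. The second has norm at most $8\eta\max_l\|\zeta_l\|$. For $\eta\le1/16$ we obtain $\max_j\|\zeta_j\|\le6ka_i$. Using (5.1),

$$x^i=\bigl(I-\pi_{k_i}(B)\bigr)B^{-1}v^{i-1}+\Delta^i,\qquad\|x^i\|\le6a_i,\qquad\|B^{1/2}\Delta^i\|\le12\eta a_i\lambda_i^{-1/2}.$$

Write $\widehat{Bx^i}=Bx^i+f^i$, so that $\|f^i\|\le6\eta a_i$. Let $\Sigma=\sum_ia_i$ and $P_i=\pi_{k_1}\cdots\pi_{k_i}$. With $P_0=1$ and $\Delta^0=E^0=0$, induction gives

$$v^i=P_i(B)v^0-B\Delta^i+E^i,\qquad E^i=\pi_{k_i}(B)\bigl(E^{i-1}-B\Delta^{i-1}\bigr)-f^i .$$

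By (5.1), $\|\pi_{k_i}(B)B\Delta^{i-1}\|\le\lambda_i^{1/2}\|B^{1/2}\Delta^{i-1}\|\le24\eta a_{i-1}$ for $i\ge2$. Thus $\|E^i\|\le30\eta\Sigma$.

We now bound $a_{i+1}$. We have

$$\|(B+\lambda_{i+1}I)^{-1}B\Delta^i\|\le\lambda_{i+1}^{-1/2}\|B^{1/2}\Delta^i\|\le24\eta\Sigma/\lambda_{i+1}.$$

We also have $\|(B+\lambda_{i+1}I)^{-1}P_i(B)v^0\|\le\|B^{-1}v^0\|/\lambda_{i+1}$. For $i\le1$ this holds because $\lambda_{i+1}=1/4$, and for $i\ge2$ because $|\lambda P_i(\lambda)|\le1/4$. Hence

$$a_{i+1}\le\lambda_{i+1}^{-1}\bigl(\|B^{-1}v^0\|+54\eta\Sigma\bigr).$$

Summing over $i$ gives $\Sigma\le C\|B^{-1}v^0\|$ for small $\eta$.

Finally, $B\sum_ix^i=v^0-v^{2J+2}-\sum_if^i$, so

$$\epsilon=E^{2J+2}-B\Delta^{2J+2}+\sum_if^i .$$

Since $\|B\Delta^{2J+2}\|\le\Lambda^{1/2}\|B^{1/2}\Delta^{2J+2}\|\le24\eta\Sigma$, we conclude that $\|\epsilon\|\le60\eta\Sigma\le C\eta\|B^{-1}v^0\|$. ∎
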